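# Limits of undersmoothing in Sobolev-kernel covariate balancing with unrestricted covariate distributions

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The kernel balancing estimator of Wong & Chan (2018) is root-$N$ consistent when its two penalties have order $N^{-1}$. We determine how far the penalties can be moved. The setting is a tensor product Sobolev space of order at least two in any fixed dimension, with propensity scores bounded away from zero and one, and risk is maximized over all covariate distributions. With proportional penalties, the root-$N$ rate survives down to a multiple of $(\log N/N)^2$, while at order $N^{-2}$ even uniform consistency fails. One unmatched control can then place a fixed share of the total weight on one treated unit, although all weights are positive.

For penalties that are powers of $N$, we identify all exponents giving the root-$N$ rate, apart from one boundary segment when there are several covariates. In the interior of this set, the estimator attains the homoscedastic efficiency bound without an outcome model. We also construct a fixed discrete covariate distribution under which all outcome-free weights within a prescribed factor of the best balance are inconsistent, and we find the exact order of the maximal risk of dual-norm balancing.

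*Some key words*: Average treatment effect; Extrapolation; Reproducing-kernel Hilbert space; Tuning parameter; Uniform consistency.

## 1. INTRODUCTION

Weighting methods for observational studies trade covariate balance against dispersion of the weights. Wong & Chan (2018) make this trade with two parameters. The first, $\lambda_1$, discounts imbalance in rough functions, and the second, $\lambda_2$, penalizes the squared weights. They prove root-$N$ consistency for $\lambda_1\asymp\lambda_2\asymp N^{-1}$, using no regularity of the propensity score or the covariate distribution. For practice they take $\lambda_2$ proportional to $\lambda_1$ and seek the smallest $\lambda_1$ at which approximate balance is achieved. How much smaller than $N^{-1}$ can this safely be?

Later theory has mainly addressed efficiency. Kallus (2020) studied dual-norm balancing. Hirshberg, Maleki and Zubizarreta (arXiv:1901.10296) proved its efficiency at a fixed distribution, with a penalty of order $N^{-1}$ and additional smoothness. Hirshberg & Wager (2021) proved efficiency after regression adjustment over Donsker classes, and Bruns-Smith et al. (arXiv:2304.14545) related such adjustment to undersmoothing. These works give sufficient conditions, and we know of no matching lower limit for the penalties. One might hope that there is none, because nonnegative weights are commonly regarded as a protection against extrapolation; see Ben-Michael et al. (arXiv:2110.14831).

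We show that there is a limit. For Sobolev order at least two, two-sided overlap and proportional penalties, it lies within logarithmic factors of $N^{-2}$, whatever the dimension and the order. Above the limit, bounded weights can reduce the imbalance to order $N^{-1}$ under every covariate distribution, so the criterion has no reason to use large weights. Below it, the criterion reaches an unmatched control by numerical differentiation. The negative coefficient that this requires is absorbed by a large group of positively weighted units, so the sign constraint does not prevent it.

Several ingredients have precedents. Comparison with reference weights is the device of Wong & Chan (2018) and Kallus (2020). Obtaining positive weights from an $L_1$ inequality by duality goes back to Mhaskar et al. (2001). Neumayer, Schäfer and Ullrich (arXiv:2610.32699) apply it to random nodes drawn from a density adapted to the function space, and review related bounds of Hayakawa and co-authors for nodes drawn from the target distribution. Our probability bound is of the relative-deviation type familiar in learning theory. The instability of spline interpolation on irregular meshes is classical (de Boor, 1978). Our contribution is the resulting pair of upper and lower risk bounds.

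## 2. LIMITS OF KERNEL-BASED BALANCING

### 2·1. *Preliminaries*

We observe independent copies $(X_i,T_i,Y_i)$ $(i=1,\ldots,N)$ of covariates, a binary treatment and an outcome. Treatment is unconfounded given $X$, and the target is $\mu=E\{Y(1)\}$. Write $\pi(x)=\mathrm{pr}(T=1\mid X=x)$ and $m(x)=E\{Y(1)\mid X=x\}$. Let $\mathcal H$ be the $d$-fold tensor product of the Sobolev space on $[0,1]$ with squared norm
$$\sum_{j=0}^{\ell-1}\Big(\int_0^1f^{(j)}\Big)^2+\int_0^1\big(f^{(\ell)}\big)^2 .$$
Throughout, $\ell\ge2$ and $d\ge1$ are fixed integers, and $\kappa=(4/3)^{d/2}$. We do not require the condition $d<2\ell$ of Wong & Chan (2018).

*Assumption* 1. For a fixed $\eta\in(0,1/2)$, $\eta\le\pi(x)\le1-\eta$.

*Assumption* 2. The covariates take values in $[0,1]^d$, and $\|m\|_{\mathcal H}\le1$.

*Assumption* 3. For a fixed $\sigma>0$, $\mathrm{var}\{Y(1)\mid X\}\le\sigma^2$.

Let $\mathcal P$ contain all distributions satisfying these assumptions. For weights $w$ on the treated units, define
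$$\hat\mu(w)=\frac1N\sum_iT_iw_iY_i,\qquad L_N(w,u)=\frac1N\sum_i(T_iw_i-1)u(X_i),\qquad V_N(w)=\frac1N\sum_iT_iw_i^2 ,$$
and let $I_N(w)=\sup_{\|u\|_{\mathcal H}\le1}|L_N(w,u)|$. Weights are outcome-free if they depend only on the covariates and treatments. For such weights,
$$E\{\hat\mu(w)-\mu\}^2\le E\Big\{L_N(w,m)+\frac1N\sum_im(X_i)-\mu\Big\}^2+\frac{\sigma^2}{N}E\{V_N(w)\},\tag{1}$$
with equality when the conditional variance is $\sigma^2$.

Write $\|u\|_N^2=N^{-1}\sum_iu(X_i)^2$. The weights of Wong & Chan (2018) are
$$\hat w=\arg\min_{w\ge1}\{\Phi_N(w)+\lambda_2V_N(w)\},\qquad \Phi_N(w)=\sup_{\|u\|_N=1}\{L_N(w,u)^2-\lambda_1\|u\|_{\mathcal H}^2\}.\tag{2}$$
We take $\lambda_1,\lambda_2\in(0,1]$, so the minimizer is unique. Our object of study is
$$R_N=\sup_{P\in\mathcal P}E_P\{\hat\mu(\hat w)-\mu\}^2 .$$
Put
$$\Lambda_1=N^2\lambda_1,\qquad\Lambda_2=N^2\lambda_2,\qquad D_s=1+\Lambda_1^{-1/(2s-2)}\quad(s>1).$$
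Let $r=\ell$ if $d=1$, and let $r$ be any fixed number in $(1,\ell)$ otherwise. Positive constants $c,C$ may change between appearances. They never depend on $N$, $P$ or the penalties.

### 2·2. *Construction of the example*

Identify $y\in[0,1]$ with the point $(y,0,\ldots,0)$. Suppose that most units lie at $0$, one treated unit lies at $\rho/M$, and a control lies at $\rho$. For smooth $u$,
$$u(\rho)\approx Mu(\rho/M)-(M-1)u(0).$$
The control can therefore be balanced by giving the treated unit an extra weight $M$, almost all of it taken from the units at $0$. This respects $w\ge1$ even when $M$ has order $N$.

**PROPOSITION 1.** *Let $0<\rho<1$ and $M>1$, let $n\ge1$ be an integer, and suppose that $W=nM\ge N^{1/2}$. Let $F\subset(\rho,1]$ be finite. Let $\phi\in\mathcal H$ be a function of the first covariate with $\phi(y)=y$ on $[0,\rho]$ and $\phi=0$ on $F$, and put $B=\|\phi\|_{\mathcal H}$.*

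*Suppose that the sample consists of $n$ controls at $\rho$, one treated unit at $\rho/M$, numbered 1, and units at sites in $F\cup\{0\}$. Suppose that at least a quarter of the units at each of the latter sites are treated, and that at least $W$ controls lie at $0$. Then:*

(i) *some $w'\ge1$ has $I_N(w')\le\kappa n\rho^{3/2}/N$ and $V_N(w')\le8W^2/N$;*

(ii) *all real weights with $w_1\le W/2$ have $I_N(w)\ge n\rho/(2BN)$;*

(iii) *if $\Lambda_1^{1/2}=n\rho/(3B)$, $\rho\le(3B\kappa)^{-2}$ and $\lambda_2W^2<1/128$, then $\hat w_1>W/2$.*

Under a suitable distribution in $\mathcal P$, such a sample occurs with probability at least $e^{-Cn}$. Part (iii) needs $n$ of order $1+N\lambda_1^{1/2}$, which explains the threshold $N^{-2}$. All proofs are in the Supplementary Material below.

### 2·3. *Theoretical properties*

**THEOREM 1.** *For every $\delta\in(0,1]$ there are $c,C$ such that, for all $N$, all $P\in\mathcal P$ and all $\lambda_1,\lambda_2\in(0,1]$,*
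$$E\{I_N(\hat w)^2\}\le C(\lambda_1+\lambda_2^2+D_r^2/N^2),$$
$$E\{V_N(\hat w)\}\le(1+\delta)^2E\{1/\pi(X)\}+CN^{-1/2}+CN\exp(-c\Lambda_1^{1/2})\min(1,D_r/\Lambda_2).$$
*Moreover $R_N\le C$, and*
$$R_N\le C\big\{N^{-1}+\lambda_1+\lambda_2^2+D_r^2/N^2+\exp(-c\Lambda_1^{1/2})\min(1,D_r/\Lambda_2)\big\}.\tag{3}$$

For example, $\lambda_1=N^{-2}$ and $\lambda_2=N^{-1}$ give squared imbalance of order at most $N^{-2}$ with bounded dispersion. Theorem 1 of Wong & Chan (2018) gives $N^{-1}$. No weights improve on $N^{-2}$ uniformly over $\mathcal P$: if one control lies at $1$ and all other units lie at $0$, the function $u(x)=x_1$ has $L_N(w,u)=-1/N$ for every $w$. This event has probability at least $1/(2e)$ when $\pi=1/2$ and the site $1$ has mass $1/N$.

**THEOREM 2.** *There are $c,C$ such that, for all sufficiently large $N$ and all $\lambda_1,\lambda_2\in(0,1]$,*
$$R_N\ge c\big\{N^{-1}+\lambda_1+\lambda_2^2+\exp(-C\Lambda_1^{1/2})\min(1,\Lambda_2^{-1/2},D_\ell/\Lambda_2)\big\}.\tag{4}$$
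*The last term is obtained with $\pi=1/2$, $m=0$ and normal errors.*

**COROLLARY 1.** *Let $\lambda_1=N^{-a}$ and $\lambda_2=N^{-b}$ with $a,b\ge0$. If $d=1$, then $R_N=O(N^{-1})$ if and only if*
$$a\ge1,\qquad b\ge1/2,\qquad\text{and either } a<2\ \text{ or }\ a+2(\ell-1)b\le2\ell.\tag{5}$$
*If $d\ge2$, the same equivalence holds except possibly on the segment $a+2(\ell-1)b=2\ell$, $1/2\le b<1$. For every $d$, if (5) holds with all inequalities strict, then*
$$\limsup_{N\to\infty}\ \sup_{P\in\mathcal P}\Big[NE\{\hat\mu(\hat w)-\mu\}^2-\mathrm{var}\{m(X)\}-\sigma^2E\{1/\pi(X)\}\Big]\le0.\tag{6}$$

*Remark* 1. Theorem 2 of Wong & Chan (2018) covers the single point $(a,b)=(1,1)$. The quantity subtracted in (6) is the efficiency bound of Hahn (1998) when the conditional variance is $\sigma^2$. Their Theorem 3 reaches it with a fitted outcome model and a cap on the weights. For $d=1$ that theorem requires $a>1$ and $a+(2\ell-1)b<2\ell$, which excludes proportional penalties.

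*Remark* 2. Bounds (3) and (4) do not match everywhere outside region (5). The lower bounds use covariate distributions with atoms, and we make no claim that the threshold is the same for densities bounded above and below.

### 2·4. *Tuning parameter selection*

For proportional penalties, the two bounds agree apart from constants, including the one in the exponent.

**COROLLARY 2.** *Let $\lambda_2=\zeta\lambda_1$ with $\zeta\in(0,1]$. For all sufficiently large $N$,*
$$c\{N^{-1}+\lambda_1+\exp(-CN\lambda_1^{1/2})\}\le R_N\le C\{N^{-1}+\lambda_1+\exp(-cN\lambda_1^{1/2})\}.$$
*In particular, $R_N\to0$ if and only if $\lambda_1\to0$ and $N^2\lambda_1\to\infty$.*

Thus a factor of order $(\log N)^2$ in the penalty separates the parametric rate from the failure of uniform consistency. Below the threshold, failure also occurs at a distribution that does not change with $N$, and it is not specific to criterion (2). Write $I_N^*=\min_{w\ge1}I_N(w)$.

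**THEOREM 3.** *In each of the following cases there is a fixed $P\in\mathcal P$ with the stated property. It has countably supported covariates, $\pi=1/2$, $m=0$ and normal errors.*

(i) *Given deterministic penalties with $\lambda_1=o(N^{-2})$ and $\lambda_2\le N^{-2}$, the estimator $\hat\mu(\hat w)$ does not converge in probability to $\mu$.*

(ii) *Given any deterministic sequence $A_N\ge1$, no outcome-free weights satisfying $I_N(w)\le A_NI_N^*$ whenever $I_N^*>0$ give a consistent estimator.*

*Remark* 3. The smallest $\lambda_1$ at which $\min_w\Phi_N(w)\le0$ is $I_N^{*2}$. An idealization of the rule in §2·5 of Wong & Chan (2018) therefore takes $I_N^{*2}\le\lambda_1\le A_NI_N^{*2}$ and $\lambda_2=\zeta\lambda_1$. A minimizer of $I_N$ has total weight at most $(1+\kappa)N$, and hence $V_N\le CN$. Comparison with it in (2) gives $I_N(\hat w)^2\le CNA_NI_N^{*2}$, so Theorem 3(ii) applies. Their implemented rule uses a finite grid and an absolute tolerance, and is not covered by this statement.

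*Remark* 4. Restricting the search range is enough to avoid the failure. Inequalities (S6) and (S7) below hold sample by sample, simultaneously for all penalties. Hence every outcome-free rule with $C(\log N/N)^2\le\lambda_1\le N^{-1}$ and $0<\lambda_2\le N^{-1/2}$ has maximal risk $O(N^{-1})$, provided that $C$ is large enough.

### 2·5. *The dual-norm estimator*

The criterion studied by Kallus (2020) and by Hirshberg, Maleki and Zubizarreta has a single penalty. Let $\tilde w$ minimize $I_N(w)^2+\lambda V_N(w)$ over $w\ge1$, over $w\ge0$, or over all real weights.

**THEOREM 4.** *In all three cases, for all sufficiently large $N$ and uniformly in $N^{-3}\le\lambda\le1$,*
$$\sup_{P\in\mathcal P}E\{\hat\mu(\tilde w)-\mu\}^2\asymp\frac1N+\lambda+\frac1{N^3\lambda}.$$
*If $N\lambda\to0$ and $N^2\lambda\to\infty$, then (6) holds for $\tilde w$.*

The usual order $\lambda\asymp N^{-1}$ is therefore the upper end of the root-$N$ range, and $N^{-2}$ is the lower end. For either criterion, setting every penalty equal to $N^{-3/2}$ gives (6) for all $d$ and all $\ell\ge2$.

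# Supplementary material

## S1. PROOFS AND TECHNICAL RESULTS

### S1·1. *Properties of the space and the criterion*

Let $K$ be the reproducing kernel of $\mathcal H$, and let $\|\cdot\|_2$ be the norm of $L^2[0,1]$.

**LEMMA S1.** (i) *We have $\|1\|_{\mathcal H}=1$ and $(2/3)^d\le K\le\kappa^2$, so that $\|u\|_\infty\le\kappa\|u\|_{\mathcal H}$.*

(ii) *The restriction $f$ of $u$ to the first axis satisfies $\|f^{(j)}\|_2\le\kappa\|u\|_{\mathcal H}$ for $1\le j\le\ell$.*

(iii) *For $0<\xi\le\kappa$, the unit ball of $\mathcal H$ has a uniform $\xi$-net with log-cardinality at most $C\xi^{-1/r}$.*

*Proof.* First let $d=1$. Iterating Poincaré's inequality $\|g\|_2^2\le(\int g)^2+\|g'\|_2^2$ gives $\|f^{(j)}\|_2\le\|f\|_{\mathcal H}$. The orthogonal complement of the constants consists of the functions with $\int f=0$. For these,
$$f(x)=\int_0^1\{y-1(y>x)\}f'(y)\,dy,$$
so $f(x)^2\le\|f\|_{\mathcal H}^2/3$. Hence $|K-1|\le1/3$. Taking tensor products proves (i) and (ii).

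For $d=1$, part (iii) is the bound of Birman & Solomyak (1967). For the periodic tensor product space, the $n$th entropy number in the uniform norm is $O\{n^{-\ell}(\log n)^\gamma\}$ for some $\gamma=\gamma(d,\ell)$; see Belinsky (1998) and Dũng et al. (2018, Ch. 6). The tensor power of a bounded extension operator from $[0,1]$ to a longer circle transfers this bound to $\mathcal H$. This gives (iii) for every $r<\ell$. □

**LEMMA S2.** *For every sample there is $g\in\mathcal H$, with $2^{-d}\le g\le2^d$ and $\|g\|_{\mathcal H}\le1$, such that any $w$ with $L_N(w,g)=0$ and $I_N(w)^2\le4^{-d}\lambda_1$ is a global minimizer of $\Phi_N$. If also $w\ge1$, then $V_N(\hat w)\le V_N(w)$ for every $\lambda_2>0$.*

*Proof.* Let $\nu=\sup\|u\|_N^2/\|u\|_{\mathcal H}^2\in[1,\kappa^2]$, which is the largest eigenvalue of the matrix $\{K(X_i,X_j)/N\}$. By the Perron–Frobenius theorem, it is attained by a positive $g$ with $\|g\|_N=1$ and
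$$g(x)=(N\nu)^{-1}\sum_jK(x,X_j)g(X_j).$$
Lemma S1(i) gives $\max g/\min g\le2^d$, and the bounds on $g$ follow.

The stochastic matrix with entries $K(X_i,X_j)g(X_j)/\{N\nu g(X_i)\}$ has all entries at least $4^{-d}/N$. By Doeblin's bound, its other eigenvalues have modulus at most $1-4^{-d}$. Let $v$ be the component of $u$ orthogonal to $g$ in $\mathcal H$. Then
$$L_N(w,u)^2=L_N(w,v)^2\le4^{-d}\lambda_1\|v\|_{\mathcal H}^2\le\lambda_1(\|u\|_{\mathcal H}^2-\|u\|_N^2/\nu).$$
Thus $\Phi_N(w)\le-\lambda_1/\nu$. Testing with $u=g$ shows that $\Phi_N\ge-\lambda_1/\nu$ everywhere. The last assertion follows from (2). □

### S1·2. *Proof of Proposition* 1

The averages of $f'$ over $[0,\rho]$ and $[0,\rho/M]$ differ by at most $\int_0^\rho|f''|$. Therefore
$$\big|f(\rho)-f(0)-M\{f(\rho/M)-f(0)\}\big|\le\rho^{3/2}\|f''\|_2.\tag{S1}$$

At each site of $F\cup\{0\}$, give the treated units equal weights whose sum is the number of units there. These weights are at most 4, and their squares sum to at most $4N$. Reduce the total weight at $0$ by $n(M-1)$, and put $w_1'=1+W$. Since at least $W$ controls lie at $0$, we have $w'\ge1$. Also $V_N(w')\le4+4W^2/N\le8W^2/N$. For this $w'$, the quantity $N|L_N(w',u)|$ is $n$ times the left side of (S1). Lemma S1(ii) then gives (i).

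Let $u=\phi/\rho$. If $w_1\le W/2$, then
$$NL_N(w,u)=-n+(w_1-1)/M\le-n/2,$$
which gives (ii). Moreover $\|u\|_N^2\le2n/N$, so under the conditions of (iii),
$$\Phi_N(w)\ge\frac{n^2/(4N^2)-n^2/(9N^2)}{2n/N}\ge\frac1{16N}.$$
The same conditions give $I_N(w')^2\le\lambda_1$, and hence $\Phi_N(w')\le0$. They also give $\lambda_2V_N(w')<1/(16N)$. No $w$ with $w_1\le W/2$ can therefore solve (2). □

### S1·3. *Proof of Theorem* 1

In this subsection constants may depend on $\delta$. Put $o_i=\{1-\pi(X_i)\}/\pi(X_i)\in[\eta,1/\eta]$. Write $u_i=u(X_i)$, with positive and negative parts $u_i^+$ and $u_i^-$.

**LEMMA S3.** *There is a random variable $Z\ge1$, depending on neither the outcomes nor the penalties, with $\mathrm{pr}(Z>z)\le2e^{-z}$ for $z\ge1$, such that for all $u\in\mathcal H$,*
$$\sum_i(1-T_i)u_i^+\le(1+\delta)\sum_iT_io_iu_i^++p(u),\tag{S2}$$
$$\sum_iT_io_iu_i^+\le(1+\delta)\sum_i(1-T_i)u_i^++p(u).\tag{S3}$$
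*Here $p$ may be any of the seminorms*
$$p_0(u)=CZ\|u\|_{\mathcal H},\qquad p_k(u)=C\{(kN)^{1/2}\|u\|_N+k^{1-r}\|u\|_{\mathcal H}\}\quad(k\ge Z).$$

*Proof.* Condition on the covariates. Let $(U_i,U_i')$ be $(1-T_i,T_io_i)$ for (S2), and the reversed pair for (S3). The pairs are independent, their entries lie in $[0,1/\eta]$, and $EU_i=EU_i'$. Put $q=(1+\delta)^{1/3}$ and $\xi_i=U_i-qU_i'$. Then
$$|\xi_i|\le q/\eta,\qquad E\xi_i=-(q-1)EU_i,\qquad E\xi_i^2\le q(1+q)\eta^{-1}EU_i.$$
Since $e^y\le1+y+y^2$ for $|y|\le1$, the choice $\theta=\eta(q-1)/\{q(1+q)\}$ gives $Ee^{\theta\xi_i}\le1$.

Let $t_j=\kappa q^{-j}$. For $j\ge1$, let $\mathcal G_j$ be a net from Lemma S1(iii) with radius $(t_j-t_{j+1})/2$. For $h\in\mathcal G_j$, put $J(j,h)=\{i:h(X_i)>(t_j+t_{j+1})/2\}$. Define $Z$ as the larger of 1 and the supremum of
$$\theta\sum_{i\in J(j,h)}\xi_i-\log|\mathcal G_j|-j$$
over $j$, $h$ and the two orderings of the pair. Markov's inequality and a union bound give the stated tail.

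By homogeneity, assume $\|u\|_{\mathcal H}=1$. For $t\in[t_j,t_{j-1})$, a nearest element $h\in\mathcal G_j$ satisfies
$$\{i:u_i>t\}\subset J(j,h)\subset\{i:u_i>t/q^2\}.$$
Also $\log|\mathcal G_j|+j\le Ct^{-1/r}$. Writing $n(t)=\#\{i:u_i>t\}$, we obtain
$$\sum_iU_i1(u_i>t)-q\sum_iU_i'1(u_i>t/q^2)\le C\min\{n(t),t^{-1/r}+Z\}.$$
The left side is nonpositive for $t\ge\kappa$. Integration over $t>0$ gives
$$\sum_iU_iu_i^+-(1+\delta)\sum_iU_i'u_i^+\le C\int_0^\kappa\min\{n(t),t^{-1/r}+Z\}\,dt.$$

Because $r>1$, the integral is at most $CZ$. Alternatively, let $k\ge Z$. The range $t\le k^{-r}$ contributes at most $Ck^{1-r}$. The remaining range contributes at most
$$\int_0^\infty\min(N\|u\|_N^2/t^2,2k)\,dt=2(2kN)^{1/2}\|u\|_N.\qquad\square$$

**LEMMA S4.** *For each seminorm $p$ in Lemma S3, there are weights with $1\le w_i\le(1+\delta)/\pi(X_i)$ and $N|L_N(w,u)|\le p(u)$ for all $u\in\mathcal H$.*

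*Proof.* On the compact box $0\le v_i\le(1+\delta)o_i$, consider
$$G(v,u)=\sum_i(1-T_i)u_i-\sum_iT_iv_iu_i-p(u).$$
This function is continuous, affine in $v$ and concave in $u$. The minimax theorem of Sion (1958) gives $\min_v\sup_uG=\sup_u\min_vG$, and (S2) shows that the latter is at most zero. Take $w=1+v$ for a minimizing $v$, and apply the resulting inequality to $u$ and $-u$. □

*Proof of Theorem* 1. If no unit is treated, then $V_N=0$ and $I_N\le\kappa$. This event has probability at most $(1-\eta)^N\le CN^{-2}$, so we may exclude it.

Comparison with $w=1$ gives $\Phi_N(\hat w)\le2$. Testing with $u=1$ then gives $L_N(\hat w,1)^2\le3$. Hence
$$N^{-1}\sum_iT_i\hat w_i\le3,\qquad V_N(\hat w)\le9N,\tag{S4}$$
and (1) yields $R_N\le C$.

Put $V^*=N^{-1}\sum_iT_i/\pi(X_i)^2\le\eta^{-2}$. Choose $k=\max(Z,C'D_r)$, with $C'$ so large that
$$p_k(u)/N\le C(k/N)^{1/2}\|u\|_N+(\lambda_1/2)^{1/2}\|u\|_{\mathcal H}.$$
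Then $k\le CZD_r$. The weights of Lemma S4 for $p_k$ have $\Phi_N\le Ck/N$, and therefore
$$\Phi_N(\hat w)+\lambda_2V_N(\hat w)\le Ck/N+\lambda_2(1+\delta)^2V^*.\tag{S5}$$

*The dispersion.* Let $w^0$ be the weights of Lemma S4 for $p_0$, and let $g$ be as in Lemma S2. Then $N|L_N(w^0,g)|\le CZ$. If $L_N(w^0,g)>0$, shrink $w^0$ linearly towards the constant weights 1, at which this imbalance is nonpositive. If $L_N(w^0,g)<0$, increase the weight of one treated unit. In either case, stop when $g$ is exactly balanced.

Since $g\ge2^{-d}$, the total change in the weights is at most $CZ$. The resulting $w^1\ge1$ satisfies
$$I_N(w^1)\le CZ/N,\qquad V_N(w^1)^{1/2}\le(1+\delta)V^{*1/2}+CZN^{-1/2}.$$
If $Z\le c\Lambda_1^{1/2}$ for a small enough $c$, Lemma S2 gives $V_N(\hat w)\le V_N(w^1)$. Otherwise,
$$-\Phi_N(\hat w)\le\lambda_1\le\lambda_1^{1/2}\le Ck/N,$$
and we use (S4) and (S5). In both cases,
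$$V_N(\hat w)\le\{(1+\delta)V^{*1/2}+CZN^{-1/2}\}^2+CNZ\,1(Z>c\Lambda_1^{1/2})\min(1,D_r/\Lambda_2).\tag{S6}$$
Since $EV^*=E\{1/\pi(X)\}$, taking expectations proves the dispersion bound.

*The imbalance.* We show that
$$I_N(\hat w)\le\lambda_1^{1/2}+C(\lambda_2+ZD_r/N).\tag{S7}$$
Put $t=\Phi_N(\hat w)$. If $t\le0$, then $I_N(\hat w)\le\lambda_1^{1/2}$, so suppose that $t>0$.

By Wong & Chan (2018, §2·3), $\Phi_N(w)$ is the largest eigenvalue of a fixed negative definite matrix plus $z(w)z(w)^{\mathrm T}$, where $z(w)$ is affine in $w$. Such a matrix has at most one positive eigenvalue. Thus $t$ is simple, and $\Phi_N$ is differentiable at $\hat w$.

Choose a maximizer $u$ in (2) with $s=-L_N(\hat w,u)>0$, so that $s^2=t+\lambda_1\|u\|_{\mathcal H}^2$. The derivative of $\Phi_N$ in $w_i$ is $-2su_i/N$. The optimality conditions for $\hat w$ are therefore
$$\hat w_i=\max(1,su_i/\lambda_2)\qquad(T_i=1).\tag{S8}$$
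The quadratic form $t\|v\|_N^2+\lambda_1\|v\|_{\mathcal H}^2-L_N(\hat w,v)^2$ is nonnegative and vanishes at $v=u$. Hence
$$-sL_N(\hat w,v)=tN^{-1}\sum_iu_iv(X_i)+\lambda_1\langle u,v\rangle_{\mathcal H}\qquad(v\in\mathcal H).\tag{S9}$$

Put $\Delta=\lambda_2/s+(k/N)^{1/2}+s$, so that $p_k(u)\le CN\Delta$. We bound the four parts of $\sum_i|u_i|$.

1. By (S4) and (S8), $\sum_iT_iu_i^+\le3N\lambda_2/s$.
2. By (S2), $\sum_i(1-T_i)u_i^+\le CN\Delta$.
3. By (S8), $\sum_i(1-T_i)u_i=Ns+\sum_iT_i(\hat w_i-1)u_i>0$. Hence $\sum_i(1-T_i)u_i^-\le CN\Delta$.
4. By (S3) applied to $-u$, $\sum_iT_iu_i^-\le CN\Delta$.

Substituting in (S9), and using $t\le s^2$ and $\lambda_1\|u\|_{\mathcal H}^2\le s^2$, we obtain
$$I_N(\hat w)\le\lambda_1^{1/2}+Ct\Delta/s\le\lambda_1^{1/2}+C\{\lambda_2+(tk/N)^{1/2}+t\}.$$
By (S5), $t\le C(\lambda_2+k/N)$, which proves (S7). Squaring and taking expectations gives the imbalance bound, and (3) follows from (1). □

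### S1·4. *Proof of Theorem* 2

It suffices to bound $R_N$ below by each term of (4) separately. All errors are $N(0,\sigma^2)$, so (1) is an equality. All covariates lie on the first axis.

*Step* 1: *the terms $N^{-1}$ and $\lambda_2^2$.* Let $X=0$, $\pi=1/2$ and $m=1$. For any outcome-free weights, put $\bar w=N^{-1}\sum_iT_iw_i$. Since $V_N(w)\ge\bar w^2$, the risk is at least
$$E\{(\bar w-1)^2+\sigma^2\bar w^2/N\}\ge c/N.$$
Here $\Phi_N(w)$ equals $(\bar w-1)^2$ plus a constant. If $\bar T$ is the treated fraction, then $\hat w_i=\max\{1,(\bar T+\lambda_2)^{-1}\}$. When $\bar T\le1/2$, these weights have $1-\bar w\ge\lambda_2/2$. Thus $R_N\ge\lambda_2^2/8$.

*Step* 2: *the term $\lambda_1$.* Put mass $1/2$ at each of $0$ and $\rho$, with propensity scores $\eta$ and $1-\eta$ respectively. Let $Nq_j$ and $Np_j$ be the numbers of units and of treated units at the $j$th site. Any weights have $L_N(w,u)=z_1u(0)+z_2u(\rho)$ for some $z\in\mathbb R^2$, and
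$$V_N(w)\ge v(z)=\sum_{j=1}^2(q_j+z_j)^2/p_j,$$
with equality when the weights are constant within sites.

The gradient of the convex function $v$ at zero converges in probability to $2\{1/\eta,1/(1-\eta)\}$, whose first entry is the larger. With probability tending to one, the following two statements therefore hold.

- For all $z$, $v(z)\ge v(0)-C|z|$.
- If $0<s\le c$ and $|\theta-1|\le c$, then $z=s(-1,\theta)$ is attained by weights $w\ge1$ with $V_N(w)\le v(0)-cs$.

Take $\rho=1$ and $\theta=g(0)/g(1)$, with $g$ from Lemma S2. The norm is invariant under reflection, so $K(0,0)=K(1,1)$ and $\theta\to1$ in probability. For $s=c\lambda_1^{1/2}$ with $c$ small, Lemma S2 gives $V_N(\hat w)\le v(0)-cs$. Hence $\hat w$ has $|z|\ge c\lambda_1^{1/2}$.

One of the choices $m=1$ and $m(x)=x_1/2$ consequently has $E\{L_N(\hat w,m)^2\}\ge c\lambda_1$. By (1), $R_N\ge c\lambda_1-C/N$. Together with Step 1, this gives $R_N\ge c\lambda_1$.

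*Step* 3: *one extrapolation.* We prove that
$$R_N\ge c\exp(-C\Lambda_1^{1/2})\min(1,\Lambda_2^{-1}).\tag{S10}$$
In Proposition 1, take $F=\emptyset$ and $\phi(y)=y$. Set
$$\rho_0=(3B\kappa)^{-2},\qquad n=\lceil3B\Lambda_1^{1/2}/\rho_0\rceil,\qquad\rho=3B\Lambda_1^{1/2}/n,\qquad W=\min(N/8,\lambda_2^{-1/2}/12).$$
If $W<N^{1/2}$ or $n>N^{1/2}/2$, Step 1 implies (S10). Otherwise $M=W/n\ge2$.

Let $\pi=1/2$ and $m=0$. Put mass $n/N$ at $\rho$, mass $1/N$ at $\rho/M$, and the rest at $0$. The probability that the units away from $0$ are exactly those required by Proposition 1 is
$$\binom Nn\Big(\frac nN\Big)^n\Big(1-\frac nN\Big)\Big(1-\frac{n+1}N\Big)^{N-n-1}2^{-n-1}\ge\frac12(2e)^{-n-1}.$$
Given this event, the treated fraction at $0$ lies in $[1/4,3/4]$ with probability at least $1/2$. Then at least $N/8$ controls lie there. Proposition 1(iii) gives $V_N(\hat w)\ge W^2/(4N)$, and (S10) follows.

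*Step* 4: *many extrapolations.* Let $c_1$ be a small constant and $A$ a large one, chosen below in that order. Constants $C$ in this step do not depend on $A$. By (S10), we may assume that $\Lambda_1^{1/2}\le c_1$ and $\Lambda_2\ge1$. Set
$$k=\big\lfloor\min\{(c_1\Lambda_1^{-1/2})^{1/(\ell-1)},\Lambda_2^{1/2}\}\big\rfloor,\qquad M=\lambda_2^{-1/2}/A.$$
It remains to prove that $R_N\ge ckM^2/N^2$. By Step 1, we may assume that $kM^2\ge N$. Since $kM\le N/A$, this implies $M\ge A$.

*The distribution.* Divide $[0,1]$ into $k$ equal cells, each with a local coordinate in $[0,1)$. Put $\rho=C_1\Lambda_1^{1/2}k^{\ell-1}\le C_1c_1$, where the constant $C_1$ is fixed below, before $c_1$. We require $C_1c_1\le1/(2\ell)$. Each cell contains:

- a far site at $\rho$, with mass $1/N$;
- a near site at $\rho/M$, with mass $A/N$;
- anchors at $0,1/\ell,\ldots,(\ell-1)/\ell$.

The anchors share the remaining mass equally. For large $A$, each has mass at least $AM/(2\ell N)$. Take $\pi=1/2$ and $m=0$.

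*The comparison weights.* In the local coordinate, let $Qf$ be the polynomial of degree below $\ell$ that interpolates $f$ at the anchors. Define
$$Jf=(Qf)(\rho)+M(f-Qf)(\rho/M).$$
This is $Mf(\rho/M)$ plus a combination of anchor values with coefficients bounded by $C_0M$ in absolute value, where $C_0$ depends only on $\ell$. By Rolle's theorem, each derivative of $f-Qf$ of order below $\ell$ has a zero. Hence $\|(f-Qf)''\|_2\le\|f^{(\ell)}\|_2$, and (S1) gives
$$|f(\rho)-Jf|\le\rho^{3/2}\|f^{(\ell)}\|_2.\tag{S11}$$

Let $w^\circ$ match exactly, with equal weights, at every anchor and near site containing a treated unit, and let it equal 1 at far sites. A site with $n$ units, of which $n_T\ge1$ are treated, contributes at most $n^2/n_T\le2n^2/(n_T+1)$ to the sum of squared weights. Since $E\{1/(n_T+1)\mid n\}\le2/(n+1)$, we have $E\{V_N(w^\circ)\}\le4$.

Let $n_j$ count the controls at the far site of cell $j$, so that $En_j^2\le1$. Call the cell usable if its near site and all its anchors contain a treated unit, and each anchor contains at least $C_0Mn_j$ controls. In every usable cell, add $n_j$ times the coefficients of $J$ to the site totals of $w^\circ$, sharing each change equally among the treated units at that site. This produces $w'\ge1$ with
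$$V_N(w')\le2V_N(w^\circ)+CM^2N^{-1}\sum_jn_j^2.$$

Let $U$ count the controls left unmatched. These lie at far sites of unusable cells, or at anchors and near sites with no treated unit. A site of mass $h\ge A/N$ contributes at most $Nh\exp(-Nh/4)$ controls of the second kind in expectation. As $A\to\infty$, the probability that a given cell is usable tends to one, uniformly in the other parameters: with probability tending to one, the required treated units are present, each anchor has at least $AM/(8\ell)$ controls, and $n_j\le A/(8\ell C_0)$. The Cauchy–Schwarz inequality therefore gives $EU\le\epsilon(A)k$, where $\epsilon(A)\to0$.

Call a cell exposed if its far site contains exactly one unit, a control, and its near site contains at most $2A$ units. For $A\ge20$, this has probability at least $1/(2e)-1/A\ge1/8$. The number $k'$ of exposed cells thus satisfies $\mathrm{pr}(k'\ge k/16)\ge1/16$. By Markov's inequality, with probability at least $0.03$,
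$$k'\ge k/16,\qquad\sum_jn_j^2\le100k,\qquad V_N(w^\circ)\le400,\qquad U\le100\epsilon(A)k.$$
We work on this event.

*The criterion without extrapolation.* Fix a smooth $\psi$ supported in $(-1/\ell,1/\ell)$ with $\psi(z)=z$ on $[0,1/(2\ell)]$. Put
$$u(x)=\rho^{-1}\sum_{j\text{ exposed}}\psi(kx_1-j+1).$$
This function equals 1 at the far sites of exposed cells and $1/M$ at their near sites, and it vanishes at all other sites. Hence $\|u\|_N^2\le2k'/N$. Also $\|u\|_{\mathcal H}\le Ck^\ell/\rho$, so we can fix $C_1$ such that
$$\lambda_1\|u\|_{\mathcal H}^2\le k^2/(2048N^2)\le k'^2/(8N^2).$$
Suppose that $w$ puts total weight at most $Mk'/2$ on the near sites of exposed cells. Then $L_N(w,u)\le-k'/(2N)$, and
$$\Phi_N(w)\ge k'/(16N)\ge k/(256N).\tag{S12}$$

*The criterion with extrapolation.* Rescaling (S11) and summing over the cells gives, for every $v\in\mathcal H$,
$$|L_N(w',v)|\le(U/N)^{1/2}\|v\|_N+C\rho^{3/2}k^{1-\ell}N^{-1}\|v\|_{\mathcal H}.$$
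The last coefficient equals $CC_1\rho^{1/2}\lambda_1^{1/2}$, which is at most $(\lambda_1/2)^{1/2}$ for small $c_1$. Thus $\Phi_N(w')\le2U/N$. Using $kM^2\ge N$ and $\lambda_2M^2=A^{-2}$, we obtain
$$\Phi_N(w')+\lambda_2V_N(w')\le\{200\epsilon(A)+CA^{-2}\}k/N.$$

Fix $A$ so that this is smaller than $k/(256N)$. By (S12), $\hat w$ puts total weight greater than $Mk'/2$ on at most $2Ak'$ units. Hence $V_N(\hat w)\ge kM^2/(128AN)$, and (1) completes the proof. □

### S1·5. *Proof of Corollaries* 1 *and* 2

For Corollary 1, the conditions $a\ge1$ and $b\ge1/2$ are necessary by (4), so assume that they hold. If $a<2$, then $D_r\le2$ and the exponential term in (3) is $o(N^{-1})$.

If $a\ge2$, then $D_s\asymp N^{(a-2)/(2s-2)}$, and (4) gives
$$NR_N\ge c\min\{N,\lambda_2^{-1/2},D_\ell/(N\lambda_2)\}.$$
This diverges when $a+2(\ell-1)b>2\ell$. Conversely, (3) is $O(N^{-1})$ whenever $D_r=O(N\lambda_2)$. For $d=1$, this is exactly the condition $a+2(\ell-1)b\le2\ell$. For $d\ge2$, it holds at $(a,b)=(2,1)$, and it holds under strict inequality if $r$ is close enough to $\ell$.

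When the inequalities in (5) are strict, Theorem 1 gives $NE\{I_N(\hat w)^2\}\to0$ and
$$E\{V_N(\hat w)\}\le(1+\delta)^2E\{1/\pi(X)\}+o(1),$$
both uniformly over $\mathcal P$. Substituting in (1) and letting $\delta\downarrow0$ proves (6).

For the upper bound in Corollary 2, use $R_N\le C$ when $\Lambda_1\le1$, and use (3) with $D_r\le2$ otherwise. For the lower bound, the minimum in (4) is at least $\min(1,\Lambda_1^{-1})\ge\exp(-2\Lambda_1^{1/2})$. □

### S1·6. *Proof of Theorem* 3

Set $N_0=256$. We choose integers $N_j\ge2^jN_{j-1}$ and numbers $\rho_j$ recursively, and put $M_j=N_j/16$. At stage $j$, let
$$F_j=\{\rho_i,\rho_i/M_i:i<j\},\qquad y_j=\tfrac12\min(F_j\cup\{1\}).$$
Choose a smooth $\phi_j$ that equals $y$ on $[0,y_j]$ and vanishes on $F_j$, and write $B_j$ for its norm.

For (i), put $\rho_j=3B_j\Lambda_1^{1/2}$, evaluated at $N=N_j$. Since $\Lambda_1\to0$, we can take $N_j$ so large that $\rho_j\le\min\{y_j,(3B_j\kappa)^{-2}\}$. For (ii), choose $N_j$ first, and then take $\rho_j\le y_j$ so small that $2A_{N_j}B_j\kappa\rho_j^{1/2}<1$.

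Give mass $1/N_j$ to each of $\rho_j$ and $\rho_j/M_j$, and put the remaining mass at $0$. Consider a sample of size $N_j$.

- With probability tending to $e^{-2}/4$, the only unit at $\rho_j$ is a control and the only unit at $\rho_j/M_j$ is treated.
- The expected number of units at sites of later stages tends to zero.
- There are fewer than $2j$ sites of earlier stages, each with expected count at least $2^j$. By Chernoff's bound, all have treated fraction at least $1/4$ with probability tending to one.
- With probability tending to one, the site $0$ has treated fraction at least $1/4$ and at least $M_j$ controls.

Proposition 1 therefore applies, with $n=1$ and $W=M_j$, on an event whose probability is bounded away from zero. In case (i), $\lambda_2W^2\le1/256$, so part (iii) gives a weight exceeding $N_j/32$. In case (ii), the unmatched control makes $I_N^*>0$, and parts (i) and (ii) give the same conclusion.

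Conditionally on such covariates and treatments, the estimator is centred normal with standard deviation at least $\sigma/32$. It therefore does not converge in probability to $\mu=0$. □

### S1·7. *Proof of Theorem* 4

The weights of Lemma S4 for $p_0$ are feasible in all three problems. Hence
$$I_N(\tilde w)^2+\lambda V_N(\tilde w)\le CZ^2/N^2+\lambda(1+\delta)^2V^*.$$
Together with (1), this gives the upper bound. Letting $N\to\infty$ and then $\delta\downarrow0$ gives (6) under the stated conditions.

The lower bound $c/N$ is Step 1 of §S1·4. For the term $\lambda$, use the distribution of Step 2 with $\rho=\lambda^{1/2}$, and take $\theta=1$. Lemma S1(ii) bounds the derivative of $u$ along the first axis by $2\kappa\|u\|_{\mathcal H}$, so the comparison weights have $I_N^2\le Cs^2\lambda$. For a small constant $s$, their objective is at most $\lambda\{v(0)-c\}$. Thus $\tilde w$ has $|z|\ge c$ with probability tending to one. The imbalances of $1$ and $x_1/2$ are $z_1+z_2$ and $\rho z_2/2$, so one of them has mean square at least $c\lambda$. As in Step 2, the maximal risk is at least $c\lambda$.

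Finally, use the distribution of Step 3 with $n=1$, $\rho=\rho_0$ and
$$W=M=\min\{N/8,\ \rho_0(9B)^{-1}(N\lambda)^{-1/2}\}.$$
Since $\lambda\ge N^{-3}$, we have $W^2/N^2\asymp(N^3\lambda)^{-1}$. If $W<N^{1/2}$, the bound $c/N$ suffices. Otherwise Proposition 1 applies with probability bounded away from zero, and
$$I_N(w')^2+\lambda V_N(w')\le\Big(\frac19+\frac8{81}\Big)\frac{\rho_0^2}{B^2N^2}<\frac{\rho_0^2}{4B^2N^2}.$$
Proposition 1(ii) then forces $\tilde w_1>W/2$. By (1), the maximal risk is at least $c(N^3\lambda)^{-1}$. □
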